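# A One-Identity Proof of Convergence for Frank-Wolfe Vehicle Charging with Lost Updates

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Zhang, Kekatos, and Giannakis gave an $\mathcal O(1/k)$ bound on the expected quadratic cost error of a Frank-Wolfe charging protocol whose updates are lost at random. This note derives such a bound by summing a single identity, with no auxiliary lemma, duality gap, step size condition, or induction. Losses are assumed independent across iterations, each update succeeds with probability at least $\alpha$, and gradients are evaluated at the current schedule. The original bound is false as printed, because its squared diameter lacks a factor that depends on the losses and is at most twice the fleet size. The proof supplies that factor. When the loss distribution is the same at every iteration, no smaller factor is valid for all charging instances.**

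## I. Introduction

An aggregator can flatten its load by steering the demand of electric vehicles (EVs) toward lightly loaded hours. For a large fleet, the schedule is usually computed through repeated exchanges with the vehicles. Some of these exchanges fail, so a convergence guarantee should account for lost updates.

A decentralized scheduler based on projections is developed in [2]. In [3], projections are replaced by sorting through the Frank-Wolfe method [4], [5]. Frank-Wolfe iterations on one random block are analyzed in [6], and on several random blocks in [7]. Schedules that visit every block within a fixed window are treated in [9]. For a fleet whose updates succeed with probability larger than $\alpha$, the main convergence result of [1, Prop. 3] asserts that the step size $2/(\alpha k+2)$ gives

$$\mathbb E[h(\mathbf p^K)]\le\frac{4(1-\alpha)h(\mathbf p^0)+2KD_{\mathcal P}}{(\alpha K+2-\alpha)^2},\qquad K\ge1. \tag{1}$$

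Here $h$ is the error in the quadratic cost, and $D_{\mathcal P}$ is the squared diameter of the feasible set. The proof in [1] imports a one-step lemma from [7] and proceeds by induction. The closest earlier work, and the simplest earlier proof known to us, is [8, Lemma 1, Thm. 1, Cor. 1]. It treats uniformly sampled blocks, has a curvature constant in place of $D_{\mathcal P}$, and unrolls a weighted recursion. For synchronous updates, a potential function proof appears in [10], and a recent proof by induction in [11].

This note makes two contributions. The first is a self-contained proof consisting of one identity, one sign check, and a sum. It keeps the weights of [8] and removes the intermediate statements of that analysis. The second concerns the constant. Inequality (1) fails already for two vehicles, so it cannot be proved as printed. Under the hypotheses of [1], we prove it with $D_{\mathcal P}$ replaced by $2\kappa D_{\mathcal P}$ and everything else unchanged, where $\kappa$ depends on the losses and is at most the fleet size. For identically distributed loss patterns, the factor $2\kappa$ is the smallest possible.

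Section II gives the proof for general convex quadratic programs. Section III states the charging problem, and Section IV derives the charging bound and its sharpness. Two counterexamples to (1) are computed in Section V, and Section VI concludes.

*Notation.* Vectors and matrices are set in boldface, and sets in calligraphic type. Transposition is written $^\top$, the Euclidean norm $\|\cdot\|$, and the vector of ones $\mathbf 1$.

## II. The Frank-Wolfe Algorithm with Lost Updates

Let $f$ be a convex quadratic function with Hessian $\mathbf A$. It is to be minimized over a product $\mathcal X:=\mathcal X_1\times\cdots\times\mathcal X_N$ of nonempty compact convex sets. Fix a minimizer $\mathbf x^*$, and put $h(\mathbf x):=f(\mathbf x)-f(\mathbf x^*)$.

Fix $\alpha\in(0,1]$ and $\mathbf x^0\in\mathcal X$. Let $\xi_n^k=1$ if the update of block $n$ succeeds at iteration $k$, and $\xi_n^k=0$ otherwise. With $\mathbf g^k:=\nabla f(\mathbf x^k)$, the iterations for $k\ge0$ are

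$$\mathbf s_n^k\in\arg\min_{\mathbf s\in\mathcal X_n}(\mathbf g_n^k)^\top\mathbf s,\qquad \mathbf v_n^k:=\xi_n^k(\mathbf s_n^k-\mathbf x_n^k), \tag{2a}$$

$$\mathbf x^{k+1}=\mathbf x^k+\gamma_k\mathbf v^k,\qquad \gamma_k:=\frac{2}{\alpha k+2}, \tag{2b}$$

with ties broken by any fixed rule. Since $\gamma_k\xi_n^k\in[0,1]$, every iterate is feasible. The losses obey the following assumption.

**(A)** *The vectors $\boldsymbol\xi^0,\boldsymbol\xi^1,\ldots$ are independent, and $\Pr(\xi_n^k=1)\ge\alpha$ for all $n$ and $k$.*

Success probabilities may differ among blocks, and losses within an iteration may be correlated. Thus (A) includes both the independent losses of [1] and the uniform sampling of [8].

**Proposition 1.** *Assume (A), and let $V$ satisfy $\mathbb E[(\mathbf v^k)^\top\mathbf A\mathbf v^k]\le V$ for all $k$. Then, for all $K\ge1$,*

$$\mathbb E[h(\mathbf x^K)]\le\frac{4(1-\alpha)h(\mathbf x^0)+2KV}{(\alpha K+2-\alpha)^2}. \tag{3}$$

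*Proof.* Write $h_k:=h(\mathbf x^k)\ge 0$, and $a_k:=\alpha k+2$ for $k\ge-1$. Expanding the quadratic $f(\mathbf x^k+2\mathbf v^k/a_k)$ and using $a_k^2-a_{k-1}^2=2\alpha a_k-\alpha^2$ gives the identity

$$a_k^2h_{k+1}-a_{k-1}^2h_k=2a_k\big[(\mathbf g^k)^\top\mathbf v^k+\alpha h_k\big]-\alpha^2h_k+2(\mathbf v^k)^\top\mathbf A\mathbf v^k. \tag{4}$$

The bracket has nonpositive mean. Indeed, if $\mathbb E_k$ denotes expectation given $\boldsymbol\xi^0,\ldots,\boldsymbol\xi^{k-1}$, then

$$\mathbb E_k[(\mathbf g^k)^\top\mathbf v^k]\le\alpha\sum_{n=1}^N(\mathbf g_n^k)^\top(\mathbf s_n^k-\mathbf x_n^k)\le\alpha(\mathbf g^k)^\top(\mathbf x^*-\mathbf x^k)\le-\alpha h_k. \tag{5}$$

The first inequality holds because each summand is nonpositive and is retained with probability at least $\alpha$. The second follows from the choice of $\mathbf s_n^k$, and the third from convexity.

Take expectations in (4), sum over $k=0,\ldots,K-1$, and discard $-\alpha^2\mathbb E[h_k]$ for $k\ge1$. This leaves

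$$a_{K-1}^2\,\mathbb E[h_K]\le(2-\alpha)^2h_0-\alpha^2h_0+2KV,$$

which is (3). $\square$

*Remark 1 (Relation to earlier proofs).* The comparison with $\mathbf x^*$ in (5) is the standard Frank-Wolfe argument [5], [6]. The weights $a_k^2=4/\gamma_k^2$ are those of [8], and summing the increments of a weighted error is the potential function method of [10]. The simplification lies in how few steps connect these ingredients.

The route in [8] starts from a one-step lemma stated through the duality gap and an expected set curvature. It turns that lemma into a recursion, verifies the condition $(1-\alpha\gamma_{k+1})/\gamma_{k+1}^2\le1/\gamma_k^2$, and applies the recursion and the condition alternately down to the first iteration. Here the step size enters only through the equality (4), which holds at $k=0$ as well. There is no condition to verify and no recursion to solve.

*Remark 2 (Nonquadratic objectives).* The brevity does not depend on $f$ being quadratic. For any differentiable convex $f$, replace $(\mathbf v^k)^\top\mathbf A\mathbf v^k$ throughout by

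$$r_k:=\frac{2}{\gamma_k^2}\big[f(\mathbf x^{k+1})-f(\mathbf x^k)-\gamma_k(\mathbf g^k)^\top\mathbf v^k\big].$$

Then (4) and (5) remain valid, and (3) holds whenever $\mathbb E[r_k]\le V$ for all $k$. The set curvature of [7], [8] is by definition a supremum of such remainders for a given set of updated blocks. Its expectation is therefore an admissible $V$, which recovers the primal bound of [8, Cor. 1] for the step size in (2b).

## III. Vehicle Charging Control Problem

Consider $N$ vehicles and $T$ time slots. Vehicle $n$ requests energy $B_n\ge0$ and can draw at most $\bar p_n(t)$ in slot $t$, this limit being zero while it is unplugged. Its feasible profiles form the set

$$\mathcal P_n:=\{\mathbf p_n\in\mathbb R^T:\ \mathbf 1^\top\mathbf p_n=B_n,\ \ 0\le p_n(t)\le\bar p_n(t)\ \ \forall t\},$$

which is assumed nonempty. Put $\mathcal P:=\mathcal P_1\times\cdots\times\mathcal P_N$ and $D_{\mathcal P}:=\max_{\mathbf p,\mathbf p'\in\mathcal P}\|\mathbf p-\mathbf p'\|^2$. Given a base load $\mathbf d$, the aggregator solves

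$$\min_{\mathbf p\in\mathcal P}\ H(\mathbf p):=\Big\|\mathbf d+\sum_{n=1}^N\mathbf p_n\Big\|^2. \tag{6}$$

The choice of a quadratic cost is justified in [1, Prop. 2], following [2]. Reductions of this kind go back to [13], and a general version based on exchanges between pairs of coordinates is given in [14]. The convergence proof does not need this fact, but the exchange argument is short enough to include.

**Proposition 2.** *For every convex $C:\mathbb R\to\mathbb R$, a minimizer $\mathbf p^*$ of (6) also minimizes $F(\mathbf p):=\sum_tC\big(d(t)+\sum_np_n(t)\big)$ over $\mathcal P$.*

*Proof.* Let $\boldsymbol\ell:=\mathbf d+\sum_n\mathbf p_n^*$, and let $c(t)$ be the right derivative of $C$ at $\ell(t)$. Fix $\mathbf p\in\mathcal P$ and put $\boldsymbol\delta_n:=\mathbf p_n-\mathbf p_n^*$.

If $\delta_n(t)<0<\delta_n(u)$, then $\mathbf p_n^*$ stays feasible when a small amount $\epsilon>0$ is moved from slot $t$ to slot $u$. The move changes $H$ by $2\epsilon(\ell(u)-\ell(t))+2\epsilon^2$. Optimality forces $\ell(t)\le\ell(u)$, and hence $c(t)\le c(u)$.

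The positive and negative parts of $\boldsymbol\delta_n$ have equal mass, so $\mathbf c^\top\boldsymbol\delta_n\ge0$. By convexity, $F(\mathbf p)-F(\mathbf p^*)\ge\sum_n\mathbf c^\top\boldsymbol\delta_n\ge0$. $\square$

## IV. Charging Schedulers with Lost Updates

### A. Convergence Bound

The asynchronous protocol of [1] is (2) with $f=H$, $\mathcal X_n=\mathcal P_n$, and $\mathbf x^k=\mathbf p^k$. Every block of the gradient equals twice the total load. The aggregator therefore broadcasts one ranking of the slots by increasing load. Each vehicle solves (2a) by filling slots in that order until its request is met.

The losses enter the bound through

$$\kappa:=\sup_{k\ge0}\ \max_{\mathbf z\in\mathbb R^N,\ \|\mathbf z\|=1}\mathbb E\big[(\mathbf z^\top\boldsymbol\xi^k)^2\big]. \tag{7}$$

The inner maximum is the largest eigenvalue of $\mathbb E[\boldsymbol\xi^k(\boldsymbol\xi^k)^\top]$, the probability matrix used for coordinate descent in [12]. By the Cauchy-Schwarz inequality, $\kappa\le N$.

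**Proposition 3.** *Under (A), the charging iterates are feasible, and $h(\mathbf p):=H(\mathbf p)-H(\mathbf p^*)$ satisfies*

$$\mathbb E[h(\mathbf p^K)]\le\frac{4(1-\alpha)h(\mathbf p^0)+2K\,(2\kappa D_{\mathcal P})}{(\alpha K+2-\alpha)^2},\qquad K\ge1. \tag{8}$$

*Proof.* For $f=H$, one has $\mathbf v^\top\mathbf A\mathbf v=2\|\sum_n\mathbf v_n\|^2$. Applying (7) in each slot gives

$$\mathbb E_k\Big\|\sum_n\mathbf v_n^k\Big\|^2=\sum_t\mathbb E_k\Big[\Big(\sum_n\xi_n^k\big(s_n^k(t)-p_n^k(t)\big)\Big)^2\Big]\le\kappa\|\mathbf s^k-\mathbf p^k\|^2\le\kappa D_{\mathcal P}.$$

Hence Proposition 1 applies with $V=2\kappa D_{\mathcal P}$. $\square$

Dividing (8) by $2N$ shows that (1) holds verbatim if the error is measured in the normalized cost $H/(2N)$, which generates the same iterates.

### B. Sharpness of the Constant

For the cost $H$ itself, the factor $2\kappa$ cannot be reduced.

**Proposition 4.** *Fix $N$, $\alpha$, and identically distributed vectors $\boldsymbol\xi^k$ satisfying (A). Inequality (1), with $D_{\mathcal P}$ replaced by $\lambda D_{\mathcal P}$, holds for all charging instances with $N$ vehicles and all feasible initial schedules if and only if $\lambda\ge2\kappa$.*

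*Proof.* Sufficiency is Proposition 3. For necessity, let $\mathbf z$ attain the maximum in (7). We may take $\mathbf z\ge\mathbf 0$, since passing to absolute values cannot decrease $(\mathbf z^\top\boldsymbol\xi^0)^2$. Set

$$T=2,\qquad \bar p_n(t)=1,\qquad B_n=z_n,\qquad S:=\sum_nB_n\ge1.$$

Then $D_{\mathcal P}=2\sum_nB_n^2=2$. For $0<\epsilon\le1$, let $\mathbf d=(\epsilon,S)$ and $\mathbf p_n^0=(B_n,0)$. A schedule that puts total energy $X\in[0,S]$ in slot 2 has loads $(S+\epsilon-X,\ S+X)$, so

$$h(\mathbf p)=2(X-\epsilon/2)^2. \tag{9}$$

Initially, slot 2 has strictly smaller load. Since $\gamma_0=1$, every vehicle whose update succeeds moves its whole request there, giving $X=\mathbf z^\top\boldsymbol\xi^0$. As $\epsilon\to0$, (9) yields $h(\mathbf p^0)\to0$ and $\mathbb E[h(\mathbf p^1)]\to2\kappa$. The asserted bound at $K=1$ equals $(1-\alpha)h(\mathbf p^0)+\lambda$, which tends to $\lambda$. Hence $\lambda\ge2\kappa$. $\square$

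For such losses, the printed inequality (1) is thus valid for all instances exactly when $\kappa\le1/2$, and in that case it follows from (8).

As an illustration, suppose that updates succeed independently with a common probability $q\ge\alpha$. Then

$$\mathbb E[(\mathbf z^\top\boldsymbol\xi^k)^2]=q(1-q)\|\mathbf z\|^2+q^2(\mathbf 1^\top\mathbf z)^2,$$

so $\kappa=q(1-q)+q^2N$. For fixed $q$, the missing factor grows linearly with the fleet size.

The discrepancy enters at [1, eq. (26)], where $D_{\mathcal P}$ stands in the place of a curvature constant. It affects neither the $\mathcal O(1/k)$ rate claimed in [1] nor the curvature-based statement in [8].

## V. Numerical Examples

Both examples are computed by hand. They meet the hypotheses of [1]: updates are independent, their success probability strictly exceeds $\alpha$, and $\alpha N$ is an integer.

*Two vehicles:* Take $N=T=2$, $B_n=\bar p_n(t)=1$, $\mathbf d=(1,2)$, and $\mathbf p_n^0=(1,0)$. Let $\alpha=1/2$, and let each update succeed with probability $3/4$. Then $D_{\mathcal P}=4$, and (9) holds with $\epsilon=1$, so $h(\mathbf p^0)=1/2$. After one iteration, the error is $9/2$ if both updates succeed and $1/2$ otherwise. Therefore

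$$\mathbb E[h(\mathbf p^1)]=\frac9{16}\cdot\frac92+\frac7{16}\cdot\frac12=\frac{11}4,$$

whereas the right-hand side of (1) is $9/4$.

*Failure at any prescribed iteration:* Given $K\ge1$, take $N=10$, $T=2(K+1)$, $B_n=\bar p_n(t)=1$, $\mathbf d=\mathbf 0$, and $\alpha=9/10$. Let all vehicles start in slot 1, and let all updates succeed.

The vehicles follow a common ranking, so each iteration brings at most one new slot into use. After $K$ iterations, the ten units of energy occupy at most $K+1$ slots, whence $H(\mathbf p^K)\ge100/(K+1)$. The optimal cost is $100/T$, so $h(\mathbf p^K)\ge50/(K+1)$. Since $h(\mathbf p^0)\le100$ and $D_{\mathcal P}=20$, the right-hand side of (1) is at most

$$\frac{40+40K}{0.81\,(K+1)^2}<\frac{50}{K+1}.$$

## VI. Conclusions

The expected error of Frank-Wolfe charging was bounded by summing one identity. The argument requires current gradients, losses that are independent across iterations, and success probabilities of at least $\alpha$. It yields the bound of [1] with $2\kappa D_{\mathcal P}$ in place of $D_{\mathcal P}$. For identically distributed loss patterns, this is the smallest multiple of $D_{\mathcal P}$ that makes the bound true for all instances. Updates computed from outdated gradients, as studied in [7], are not covered, since they would add an error term to (5).
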